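\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\HH{\mathbb{H}}
\newcommand\F{\mathbb{F}}
\newcommand\cS{\mathcal{S}}
\newcommand\cA{\mathcal{A}}
\newcommand\cG{\mathcal{G}}
\newcommand\cK{\mathcal{K}}
\newcommand\cQ{\mathcal{Q}}

\begin{document}
\title{Which subsectors of a multi-matrix model close?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the real vector spaces of single trace operators of several $N\times N$ matrices that close, for all $N$, under the joining and splitting terms of the Schwinger Dyson equations. Apart from a decoupled piece of degree at most two, each is the singlet sector of a quiver gauge symmetry. If there are $o(N^2)$ independent variables, the quiver consists of independent matrices from the ten Altland-Zirnbauer classes, whose gaussian densities are those of Wigner and of Marchenko and Pastur. A polynomial in hermitean matrices, with scalar coefficients, whose spectrum closes depends on one matrix or on an even number of them.
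\end{abstract}

\newpage

\section{Introduction}

The Schwinger Dyson equations of a matrix ensemble with weight $e^{-S}$,
$$
\big\langle\, \omega(f)F+\Omega(f,F)-F\,\Omega(f,S)\,\big\rangle=0,\qquad
\Omega(f,g)=\nabla f\cdot\nabla g,\quad \omega(f)=\nabla^2 f,
$$
are built from two operations: $\Omega$ joins traces and $\omega$ splits them. The same operations determine the collective field hamiltonian \cite{JS}. For one matrix they act on a density of eigenvalues. For several matrices the number of traces grows exponentially with their length, and one looks for smaller sets of traces that $\Omega$ and $\omega$ preserve.

Masuku and Rodrigues \cite{MR1,MR2} studied such a set, the traces of powers of the radial matrix
\begin{equation}\label{radial}
\sum_{A=1}^m Z_A^\dagger Z_A ,\qquad Z_A=H_{2A-1}+iH_{2A},
\end{equation}
of $2m$ hermitean matrices. They related its closure to an enhanced symmetry, and found that its gaussian density has the Wigner form only when $m=1$. In \cite{MR2} they asked about truncations of this kind in interacting systems, and about an odd number of matrices. Applications of the radial sector were developed in \cite{MMR,MR3}.

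Here we determine all closed single trace sectors. We assume no symmetry, and show that closure produces one.

We work with $d$ real matrices, each symmetric or antisymmetric:
$$
X_a^T=\theta_aX_a,\quad \theta_a=\pm1,\qquad |X|^2=\sum_{a=1}^d\Tr X_a^TX_a .
$$
Complex and quaternionic matrices are included through their real components. A \emph{single trace operator} is a real linear combination, with coefficients independent of $N$, of the traces $\Tr X_{a_1}\cdots X_{a_n}$, $n\ge0$. A \emph{sector} $\cS$ is a real vector space of these operators containing $\Tr1=N$. It is \emph{closed} if, for all $f,g\in\cS$, both $\Omega(f,g)$ and $\omega(f)$ are polynomials in elements of $\cS$, with coefficients independent of $N$. The Schwinger Dyson equations of any action in $\cS$ then involve $\cS$ alone.

There are two sources of examples. A \emph{quiver} has finitely many nodes $i$, each with an integer $k_i\ge1$ and a field $\F_i$ among $\R\subset\C\subset\HH$. Its gauge group is the product of orthogonal, unitary and symplectic groups
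$$
\cG_N=\prod_i U(k_iN,\F_i).
$$
It has finitely many links, and every node meets at least one. A link from $i$ to $j$ is a $k_iN\times k_jN$ matrix over the larger of $\F_i$ and $\F_j$, transforming as
\begin{equation}\label{link}
Z\to U_iZU_j^\dagger ,\qquad\text{with } Z^\dagger=\pm Z \text{ if } i=j .
\end{equation}
When both ends are complex, $\dagger$ may be replaced by $T$ in (\ref{link}). The links are cut into $N\times N$ blocks, and these into real symmetric and antisymmetric matrices $X_a$, normalized so that $|X|^2=\sum_{\rm links}\Tr Z^\dagger Z$. The \emph{singlet sector} consists of the single trace operators invariant under every $\cG_N$. The sector of (\ref{radial}) comes from one link and the group $U(mN)\times U(N)$.

A \emph{quadratic sector} is spanned by $N$ and the operators
$$
\ell_\xi=\sum_a\xi_a\Tr X_a\quad(\xi\in J_1),\qquad
q_Q=\sum_{a,b}Q_{ab}\Tr X_a^TX_b\quad(Q\in J_2).
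$$
Here $J_2$ is a space of symmetric matrices commuting with $\theta={\rm diag}(\theta_a)$ and closed under anticommutators, $J_1$ is a space of vectors fixed by $\theta$, and $J_2J_1\subset J_1$. These sectors treat the matrices as long vectors.

\begin{theorem}
A sector $\cS$ is closed if and only if it has the following form. After an orthogonal change of the index $a$ commuting with $\theta$, and shifts of the symmetric matrices by multiples of the identity, the matrices divide into two groups $X=(X',X'')$ and
$$
\cS=\cS'+\cS'',
$$
where $\cS'$ is the singlet sector of a quiver with blocks $X'$, and $\cS''$ is a quadratic sector in $X''$. Either group may be empty. If $|X|^2\in\cS$, no shift is needed.
\end{theorem}

We draw three consequences. First, in a closed sector with $o(N^2)$ independent variables, the quiver consists of independent matrices from the ten classes of Altland and Zirnbauer \cite{AZ}. Second, consider a hermitean polynomial, with scalar coefficients, in hermitean Brownian matrices. If its spectrum evolves autonomously for every $N$, then up to a rotation and a shift it is the spectrum of a polynomial in one matrix or in (\ref{radial}). There is thus no radial matrix of this kind for $3,5,7,\dots$ matrices. Third, for $D\ge3$ hermitean matrices, an $SO(D)$ invariant single trace action of degree at least three lies in no proper closed subsector of the $U(N)$ singlets. This includes the Yang-Mills action.

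The passage from a symmetry to closure is classical. Singlets are described in \cite{Pr,LP}, and autonomous eigenvalue processes were constructed in \cite{Dy,KO,KT,BZ}. The closest work in the opposite direction is that of Mendes and Radeschi \cite{Lap,Max}. They proved that algebras of polynomials containing $|x|^2$ and preserved by the Laplacian correspond to partitions of a sphere into equidistant submanifolds. They also classified the quadratic case using Jordan algebras \cite{Quad}, and our quadratic sectors are taken from there. Such partitions need not be group orbits \cite{Rad}, and to our knowledge they have not been classified in general. We obtain a group by using all values of $N$ together.

The plan is as follows. Section 2 describes quiver symmetries algebraically and shows that the listed sectors close. Section 3 reduces the converse to homogeneous operators and recalls averaging over level sets. In Section 4 the large $N$ limit of this average gives a linear matrix that describes the sector. Section 5 shows that certain constant operators can be inserted in its traces, and Section 6 builds the symmetry from them. Section 7 derives the three consequences, and Section 8 is a summary.

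\section{Matrix ensembles and symmetries}

For a word $u=a_1\dots a_n$ write $X_u=X_{a_1}\cdots X_{a_n}$. For tensors in $(\R^d)^{\otimes n}$ write
$$
t(X)=\sum_ut_uX_u,\qquad \langle t,t'\rangle=\sum_ut_ut'_u .
$$
Let $t^*$ be obtained by reversing the indices and applying $\theta$ to each, so that $t^*(X)=t(X)^T$. Since $N$ is arbitrary, there are no trace identities \cite{Pr}. Thus $t(X)\equiv0$ only if $t=0$, and linearly independent single trace operators are algebraically independent. Also, a homogeneous single trace operator of degree $n\ge1$ is $f=\Tr\hat f(X)$ for a unique tensor $\hat f$ invariant under $*$ and cyclic permutations.

Derivatives with respect to $(X_a)_{ij}$ and $(X_b)_{kl}$ are contracted with
\begin{equation}\label{wick}
\tfrac12\,\delta_{ab}\,(\delta_{ik}\delta_{jl}+\theta_a\delta_{il}\delta_{jk}).
\end{equation}
Hence $\Omega(f,g)$ is a single trace, and $\omega(f)$ is a sum of double and single traces. We will often use additivity under direct sums, $f(X\oplus Y)=f(X)+f(Y)$.

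\begin{lemma}\label{crit}
Suppose that for each $N$ the configurations are divided into equivalence classes, that $X\approx\tilde X$ implies $X\oplus Y\approx\tilde X\oplus Y$, and that $\nabla^2$ preserves the polynomials constant on classes. Then the single trace operators constant on all classes form a closed sector $\cS$.
\end{lemma}

\begin{proof}
For $f,g\in\cS$, the single trace $2\Omega(f,g)=\nabla^2(fg)-f\nabla^2g-g\nabla^2f$ is constant on classes. Write $\omega(f)=\sum_i\pm f_i^2+\kappa$, with $\kappa$ a single trace and the $f_i$ linearly independent single traces. For every $Y$,
$$
2\sum_i\pm f_i(X)f_i(Y)=\omega(f)(X\oplus Y)-\omega(f)(X)-\omega(f)(Y)
$$
depends only on the class of $X$. So each $f_i$ is in $\cS$, and then so is $\kappa$.
\end{proof}

Taking the classes to be gauge orbits shows that singlet sectors close. In degree at most two,
\begin{equation}\label{quad}
\Omega(q_Q,q_{Q'})=2q_{QQ'+Q'Q},\qquad \Omega(q_Q,\ell_\xi)=2\ell_{Q\xi},
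\end{equation}
and the remaining joinings and splittings are polynomials in $N$. So quadratic sectors close. Closure is preserved by rotations, shifts and sums of sectors in disjoint variables. This proves the ``if'' part of the Theorem.

For the converse we need a way of recognizing quivers. Call $\cK\subset M_d(\R)$ \emph{admissible} if it is a unital algebra, closed under transposition, which commutes with $\theta\cK\theta$. Put $\tilde\alpha=\theta\alpha^T\theta$, and let $\alpha^{(r)}$ denote $\alpha$ acting on the $r$th index of a tensor. The \emph{corner condition} at $r$ is
\begin{equation}\label{corner}
\alpha^{(r)}t=\tilde\alpha^{(r+1)}t\qquad\text{for all }\alpha\in\cK ,
\end{equation}
with positions counted modulo the degree $n$.

\begin{lemma}\label{quiver}
If $\cK$ is admissible, then after an orthogonal change of basis commuting with $\theta$ the $X_a$ are the blocks of a quiver, whose gauge group consists of the orthogonal elements of $\cK\otimes M_N(\R)$. A single trace operator $f$, homogeneous of degree $n\geq1$, is a singlet if and only if $\hat f$ satisfies (\ref{corner}) for $r=1,\dots,n$.
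\end{lemma}

\begin{proof}
The rule $\alpha\cdot\xi\cdot\beta=\theta\alpha\theta\,\beta^T\xi$ makes $\R^d$ a $\cK$ bimodule, and
$$
\theta(\alpha\cdot\xi\cdot\beta)=\beta^T\cdot\theta\xi\cdot\alpha^T .
$$
So $\R^d\otimes M_N$ is a bimodule over $\cK\otimes M_N$ with involution $\dagger=\theta\otimes T$. Configurations are its elements with $X^\dagger=X$, and orthogonal elements act on them by $X\to U\cdot X\cdot U^T$.

By Wedderburn's theorem $\cK=\bigoplus_iM_{k_i}(\F_i)$, with transposition acting as the adjoint. A simple bimodule consists of the $k_i\times k_j$ matrices over the larger of $\F_i,\F_j$. If both fields are complex there is a second one, with conjugated right action. This follows from the real tensor products $\C\otimes\C=\C\oplus\C$, $\C\otimes\HH=M_2(\C)$ and $\HH\otimes\HH=M_4(\R)$.

Let $\iota:M\to\R^d$ embed a simple bimodule. If $i\ne j$, then $\iota M\oplus\theta\iota M$ gives a link from $i$ to $j$. If $i=j$, let $\sigma$ be the adjoint on $M$, or the transpose for the second complex type. One of the bimodule maps $\iota\pm\theta\iota\sigma$ is nonzero, hence injective, and carries $\pm\sigma$ to $\theta$. This gives a link from $i$ to itself. An invariant inner product on a simple bimodule is unique up to scale. Repeating the argument on the orthogonal complement produces the quiver.

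Now consider the multilinear form $F(X^1,\dots,X^n)=\sum_u\hat f_u\Tr X^1_{a_1}\cdots X^n_{a_n}$. Condition (\ref{corner}) says that an element of $\cK\otimes M_N$ can be moved from the right of $X^r$ to the left of $X^{r+1}$. If it holds, $U^T$ and $U$ cancel at each corner and $f$ is a singlet. Conversely, let $b=\alpha\otimes m$. The variation generated by $b-b^T$ is $\delta X=Y+Y^\dagger$, with $Y=b\cdot X-X\cdot b$. By the symmetries of $\hat f$,
$$
\delta f=2nF(Y,X,\dots,X)=2n\Tr\big(m\,t(X)\big),\qquad t=(\tilde\alpha^{(1)}-\alpha^{(n)})\hat f .
$$
For a singlet this vanishes for all $m$ and $X$, so $t=0$. Cyclic symmetry gives the other corners.
\end{proof}

\section{Closure and level sets}

Throughout Sections 3 to 6, $\cS$ is closed. By the chain rule the algebra $\R[\cS]$ is preserved by $\nabla^2$. It is then preserved by all the complete contractions $\Omega_k(F,G)=\nabla^kF\cdot\nabla^kG$, because
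$$
2\Omega_{k+1}(F,G)=\nabla^2\Omega_k(F,G)-\Omega_k(\nabla^2F,G)-\Omega_k(F,\nabla^2G).
$$
Choose a basis of $\cS$ whose leading homogeneous parts are independent. Algebraic independence shows that a single trace in $\R[\cS]$ belongs to $\cS$. It also shows that an element of $\R[\cS]$ of degree at most two is a polynomial in elements of $\cS$ of degree at most two.

We first locate the origin. The quadratic parts of the elements of degree at most two form a space $J$ of symmetric matrices, closed under anticommutators by (\ref{quad}). It contains the projection $e$ onto the sum of their ranges, since $e$ is a polynomial without constant term in the sum of the squares of a basis. Take $q=|eX|^2+\ell_\xi\in\cS$. Up to a multiple of $N$, $\Omega(q,q)$ equals $4|eX+\frac12e\xi\otimes1|^2$. After a shift we therefore have $|eX|^2\in\cS$. If $|X|^2\in\cS$ we may take $\xi=0$.

Let $f\in\cS$ have leading part $f_n$ of degree $n\ge2$. The quadratic part of $\Omega_{n-1}(f,f)$, evaluated at a configuration $h$, is $|\nabla^{n-1}\partial_hf_n|^2$. It is a combination of the $q_Q$, $Q\in J$, and of products of two linear traces. So $\partial_hf_n=0$ whenever $eh=0$ and the $h_a$ are traceless. In a basis where $e$ and $\theta$ are diagonal, the gradient of $f_n$ with respect to any $X_a$ with $e_{aa}=0$ is thus a multiple of the identity matrix. Evaluating it at $X\oplus0$ shows that it vanishes. Hence $f_n$ depends only on $eX$.

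The operator $\frac12\Omega(|eX|^2,\cdot)$ preserves $\cS$ and counts the degree in $eX$. By the last paragraph, an eigenvector of total degree at least two is a homogeneous polynomial in $eX$ alone. So $\cS$ is spanned by homogeneous operators in $eX$, which form a closed sector, and by linear traces of $(1-e)X$. We set the latter aside, to be included in $\cS''$ at the end. We may then assume
$$
\cS=\bigoplus_n\cS_n,\qquad |X|^2\in\cS ,
$$
where $\cS_n$ is homogeneous of degree $n$.

Write $X\sim Y$ if $f(X)=f(Y)$ for all $f\in\cS$, and call the classes \emph{level sets}. Let $\cA_N$ be the algebra $\R[\cS]$ at matrix size $N$. Let $E_N$ be the orthogonal projection of all polynomials onto $\cA_N$ for the inner product $(F,G)_N=F(\partial)G|_{X=0}$. The next fact comes from the theory of Laplacian algebras \cite{Lap,Max}, and we include a short proof.

\begin{lemma}\label{average}
For each $X$ there is a probability measure $\mu_X$ on its level set such that $E_NF(X)=\int F\,d\mu_X$ for every polynomial $F$.
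\end{lemma}

\begin{proof}
Let $\mathcal H_k$ be the harmonic polynomials of degree $k$. In a fixed degree, the spaces $|X|^{2j}\mathcal H_k$ are the eigenspaces of $|X|^2\nabla^2$. Also $(\nabla^2)^j$ removes the factor $|X|^{2j}$, up to a nonzero constant. Therefore
$$
\cA_N=\bigoplus_{j,k}|X|^{2j}(\cA_N\cap\mathcal H_k).
$$
The spaces $|X|^{2j}\mathcal H_k$ are mutually orthogonal, and on each $(\ ,\ )_N$ is proportional to the $L^2$ product of the unit sphere. On the sphere $E_N$ is thus the $L^2$ projection onto the closure of $\cA_N$. By the Stone-Weierstrass theorem this is the conditional expectation given the values of $\cS$, so it is positive and $\cA_N$ linear.

For $|X|=1$, positivity represents $F\mapsto E_NF(X)$ by a probability measure $\mu_X$. It lies on the level set because $\int(f-f(X))^2d\mu_X=0$ for $f\in\cS$. Other $X$ follow by scaling.
\end{proof}

\section{Large $N$ limit and linearization}

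Let $F=f_1\cdots f_p$ and $G=g_1\cdots g_{p'}$ be products of homogeneous single traces of positive degree, both of total degree $n$. The product $(F,G)_N$ is a sum over pairings of their letters using (\ref{wick}), with a factor $N$ for each index loop. Every loop passes through a corner of $F$ and a corner of $G$, so there are at most $n$ loops. There are exactly $n$ when each trace of $F$ is glued to one trace of $G$ by a rotation or a reflection. Thus
\begin{equation}\label{fock}
\lim_{N\to\infty}\Big(\frac2N\Big)^n(F,G)_N=\delta_{pp'}\sum_{\sigma\in S_p}\prod_{i=1}^p2\deg f_i\,\langle\hat f_i,\hat g_{\sigma(i)}\rangle ,
\end{equation}
where tensors of different degrees are orthogonal.

The limit is a positive definite Fock space product. For large $N$, these multi-traces of degree $n$ span a fixed finite dimensional space, and the degree $n$ part of $\cA_N$ is a fixed subspace. The orthogonal projections therefore converge:
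\begin{equation}\label{factor}
E_N(f_1\cdots f_p)\longrightarrow(\Pi f_1)\cdots(\Pi f_p).
\end{equation}
Here $\Pi$ projects single traces orthogonally onto $\cS$ for the product $\langle\hat f,\hat g\rangle$. If a homogeneous single trace $f$ is constant on all level sets, then $f=E_Nf\to\Pi f$. So for such operators
\begin{equation}\label{max}
f\text{ constant on the level sets for every }N\quad\Longrightarrow\quad f\in\cS .
\end{equation}

The factorization (\ref{factor}) also says that traces cease to fluctuate on the level set of a fixed configuration padded with zeros. We use a typical point of this level set, in the spirit of the limits of orbital measures in \cite{OV}.

\begin{lemma}\label{pencil}
There are Hilbert-Schmidt operators $A_a=\theta_aA_a^T$ on real $\ell^2$ with the following properties. Let
$$
L(X)=\sum_aA_a\otimes X_a .
$$
Then for every $n\ge3$:
\begin{itemize}
\item[(a)] $\Tr L^n\in\cS_n$;
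\item[(b)] $\langle\hat f,q\rangle=0$ for all $f\in\cS_n$ and all tensors $q$ of degree $n$ with $q(A)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a configuration $v$ and let $y$ have law $\mu_{v\oplus0}$ at size $N$. By (\ref{factor}), each homogeneous single trace $f(y)$ of positive degree has mean tending to $(\Pi f)(v)$ and variance tending to zero. Hence there is a sequence of configurations $y$ with $|y|=|v|$ along which $f(y)\to(\Pi f)(v)$ for all such $f$.

Conjugate each $y$ so that $\sum_ay_a^Ty_a$ is diagonal with decreasing entries, and regard it as acting on $\ell^2$. The $K$th entry is at most $|v|^2/K$. So $y_a$ differs from its upper left $K\times K$ block by at most $2|v|/\sqrt K$ in operator norm. A subsequence therefore converges in operator norm to a tuple $A^v$, of Hilbert-Schmidt norm at most $|v|$. For a word of length $n\ge3$, telescoping gives
$$
|\tr y_u-\tr A^v_u|\le n|v|^{n-1}\max_a\|y_a-A^v_a\|\to0 .
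$$
Thus $f(A^v)=(\Pi f)(v)$ in degrees $n\ge3$.

For any tuple $B$ of the same symmetry type, put $p^B_n=\Tr(\sum_aB_a\otimes X_a)^n$. Its tensor is $u\mapsto\tr B_u$, so $\langle\hat f,\hat p_n^B\rangle=f(B)$. The last identity therefore reads $p_n^{A^v}=\Pi p_n^v$. The $p_n^v$ span the single traces of degree $n$, because an $f$ orthogonal to all of them vanishes identically. Hence the $p_n^{A^v}$ span $\cS_n$.

Choose countably many $v_j$ which suffice for all $n\ge3$, and set $A=\bigoplus_j\epsilon_jA^{v_j}$, with $\epsilon_j>0$ and $\sum_j\epsilon_j^2|v_j|^2<\infty$. Then (a) holds, as $\cS_n$ is finite dimensional. If $q(A)=0$, then $\tr q(A^{v_j})=0$ for each $j$, which gives (b).
\end{proof}

\section{Insertions}

Identify $\ell^2\otimes\ell^2$ with the Hilbert-Schmidt operators on $\ell^2$, and define
$$
\eta=\sum_aA_a\otimes A_a,\qquad\text{that is,}\qquad\eta(C)=\sum_aA_aCA_a^T .
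$$
This is a symmetric Hilbert-Schmidt operator, and its range is closed under $C\to C^T$. Next to $L$ we write $C$ for $C\otimes1$.

\begin{lemma}\label{insert}
If $C,C'$ are in the range of $\eta$ and $i,j\ge1$, then
$$
\Tr(C'L^iCL^j)\in\cS .
$$
\end{lemma}

\begin{proof}
For small $s$ let $\phi_s=\sum_{n\ge3}s^n\Tr L^n/n$ and $G_s=(1-sL)^{-1}$. For $k\ge3$, the term of order $k$ in $h$ of $\phi_s(X+h)$ is $\frac{s^k}k\Tr(L(h)G_s)^k$. Let $G_s^{ij}$, $1\le i,j\le N$, be the blocks of $G_s$, and put
$$
T_{s,t}(X)=\sum_{i,j}G_s^{ij}\otimes G_t^{ij}.
$$
Evaluate $\Omega_k(\phi_s,\phi_t)$ at the direct sum of $M$ copies of $X$. Each index loop now carries a factor $M$. As in (\ref{fock}), the highest power $M^k$ comes from the $2k$ rotations and reflections, which contribute equally. So
$$
\lim_{M\to\infty}M^{-k}\,\Omega_k(\phi_s,\phi_t)(X^{\oplus M})=2^{1-k}(k-1)!\,(st)^k\,\tr\big(\eta T_{s,t}(X)\big)^k .
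$$
The Taylor coefficients of $\Omega_k(\phi_s,\phi_t)$ in $s,t$ lie in $\R[\cS]$, and direct sums preserve $\sim$. Hence $\tr(\eta T_{s,t})^k$ is constant on level sets for $k\ge3$.

Now fix $X\sim Y$. The operator $T$ is additive under direct sums, and equals $M$ on the zero configuration $0_M$. Since $0_M\oplus X^{\oplus p}\oplus Y^{\oplus p'}\sim0_M\oplus X^{\oplus(p+p')}$,
$$
\tr\big[\eta\,(M+pT(X)+p'T(Y))\big]^k=\tr\big[\eta\,(M+(p+p')T(X))\big]^k .
$$
Both sides are polynomials in $M,p,p'$. Setting $M=1$ and $p=-p'=x$ gives, for all complex $x$,
\begin{equation}\label{iso}
\tr\big[\eta+x\eta\,(T_{s,t}(X)-T_{s,t}(Y))\big]^k=\tr\eta^k .
\end{equation}

Since $L$ is compact, this identity continues meromorphically in $s$ and $t$. For real $\lambda\neq0$ let $P_\lambda$ be the projection onto $\ker(L-\lambda)$, so that $(1-s\lambda)G_s\to P_\lambda$ in norm as $s\to1/\lambda$. Take $\lambda,\mu\ne0$, replace $x$ by $x(1-s\lambda)(1-t\mu)$ in (\ref{iso}), and let $s\to1/\lambda$, $t\to1/\mu$. Then
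$$
\tr(\eta+x\eta B)^k=\tr\eta^k,\qquad
B=\sum_{i,j}P^{ij}_\lambda\otimes P^{ij}_\mu\Big|_X-\sum_{i,j}P^{ij}_\lambda\otimes P^{ij}_\mu\Big|_Y .
$$
The operator $B$ is symmetric and of finite rank. The coefficient of $x^2$ gives
$$
\sum_{r=1}^{k-1}\tr(\eta^rB\eta^{k-r}B)=0,\qquad k\ge3 .
$$
With $\eta_z=z\eta(1-z\eta)^{-1}$, this says that $\tr(\eta_zB\eta_zB)=cz^2$ for a constant $c$. As $z\to i\infty$ along the imaginary axis, $\|\eta_z\|\le1$ and $\eta_z\to-P$ strongly, where $P$ projects onto the closure of the range of $\eta$. Because $B$ has finite rank, the left side tends to the finite number $\tr(PBP)^2$. Therefore $c=0$ and $PBP=0$.

The matrix elements of this equation state that $\Tr(C'P_\lambda CP_\mu)$ is the same at $X$ and $Y$. Multiplying by $\lambda^i\mu^j$ and summing shows that $\Tr(C'L^iCL^j)$ is constant on level sets. Now apply (\ref{max}).
\end{proof}

Insertions also preserve the relations among the $A_a$. For a tensor $q$ of degree $k$ and $1\le r<k$, put
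$$
q_r[C]=\sum q_{a_1\dots a_k}\,A_{a_1}\cdots A_{a_r}\,C\,A_{a_{r+1}}\cdots A_{a_k}.
$$

\begin{lemma}\label{relations}
If $q(A)=0$ and $C$ is in the range of $\eta$, then $q_r[C]=0$ for $1\le r<k$.
\end{lemma}

\begin{proof}
Let $h_i=\Tr(CL^iC^TL^{2k-i})$ for $1\le i<2k$. By Lemmas \ref{insert} and \ref{pencil}(b),
$$
2k\,\langle\hat h_i,q\otimes q^*\rangle=0 .
$$
The left side is obtained from $\tr q(A)q(A)^T$ by inserting $C$ in one of the $2k$ gaps, inserting $C^T$ after $i$ further letters, and summing over the gap. A term vanishes unless both factors receive an insertion in their interior. The remaining terms are $\tr q_r[C]q_{r'}[C]^T$ with $i=2k-r-r'$, and $\tr q_r[C^T]q_{r'}[C^T]^T$ with $i=r+r'$. Multiplying by $x^i$ and summing gives, for every real $x$,
$$
\Big\|\sum_rx^{k-r}q_r[C]\Big\|_{HS}^2+\Big\|\sum_rx^rq_r[C^T]\Big\|_{HS}^2=0 .
$$
Hence each $q_r[C]$ vanishes.
\end{proof}

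\section{The enhanced symmetry}

Let $W_n$ be the span of the tensors $u\mapsto x^TA_uy$, with $u$ of length $n$ and $x,y\in\ell^2$. It is the orthogonal complement of the relations $q(A)=0$. Lemma \ref{pencil}(b) says that
\begin{equation}\label{inW}
\hat f\in W_n\qquad(f\in\cS_n,\ n\ge3).
\end{equation}
The space $V=W_1$ is preserved by $\theta$, and $W_n\subset V^{\otimes n}$. Let $X'$ be the matrices along $V$ and $X''$ those along $V^\perp$. Operators of degree at least three involve only $X'$. If $V=0$ the Theorem follows from (\ref{quad}), so assume $V\ne0$ and restrict all tensor indices to $V$.

We record three properties of these spaces. First, if $q$ has positive degree and $A_aq(A)=0$ for all $a$, then $q(A)^Tq(A)=0$, so $q(A)=0$. The same holds on the right. Therefore, for $n\ge2$,
\begin{equation}\label{slices}
\text{fixing the first (or the last) index in }W_n\text{ gives tensors spanning }W_{n-1}.
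\end{equation}

Second, define $(w\circ w')_{uu'}=\sum_b\theta_bw_{ub}w'_{bu'}$. For $w_u=x^TA_uy$ and $w'_u=x'^TA_uy'$ this is $x^TA_u\,\eta(yx'^T)A_{u'}y'$. By Lemma \ref{relations} it is orthogonal to all relations, so
\begin{equation}\label{product}
W_i\circ W_j\subset W_{i+j-2}\qquad(i,j\ge2).
\end{equation}

Third, contract both ends: $\tau(w,w')_{uu'}=\sum_{b,c}\theta_b\theta_cw_{cub}w'_{bu'c}$. For the same $w,w'$ this is $\tr[\eta(y'x^T)A_u\,\eta(yx'^T)A_{u'}]$. By Lemma \ref{insert},
\begin{equation}\label{closeup}
\Tr\tau(w,w')(X)\in\cS\qquad(w\in W_i,\ w'\in W_j,\ i,j\ge3).
\end{equation}

\medskip\noindent\emph{The gauge algebra.}
Regard elements of $W_2$ as matrices, and let $W=W_2\theta$. This is the span of the matrices $(x^TA_aA_b^Ty)_{ab}$. It is closed under transposition, and under products by (\ref{product}). By (\ref{slices}) its elements have no common kernel, so it contains the identity of $V$. Define
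$$
\cK=\text{the commutant of }W\text{ in }{\rm End}(V).
$$
By the double commutant theorem, $W$ is the commutant of $\cK$. Equivalently, $W_2$ consists of the tensors satisfying the corner condition (\ref{corner}) at $r=1$. (Algebras generated by slices of tensors are used in a similar way for commuting spin hamiltonians in \cite{BV}.)

Let $\cQ_n\subset V^{\otimes n}$ be defined by the corner conditions at $r=1,\dots,n-1$. Fixing all but two adjacent indices of an element of $W_n$ gives an element of $W_2$, so $W_n\subset\cQ_n$. For $w\in W_3$ and $\alpha,\beta\in\cK$ it follows that
$$
\alpha^{(2)}\tilde\beta^{(2)}w=\beta^{(1)}\tilde\alpha^{(3)}w=\tilde\beta^{(2)}\alpha^{(2)}w .
$$
Using (\ref{slices}) twice gives $[\alpha,\tilde\beta]=0$. Thus $\cK$ is admissible on $V$, and by Lemma \ref{quiver} the $X'$ are the blocks of a quiver. Let $\cS'$ be its singlet sector. By (\ref{inW}) and the cyclic symmetry of $\hat f$,
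\begin{equation}\label{half}
\cS_n\subset\cS'_n\qquad(n\ge3).
\end{equation}

\medskip\noindent\emph{Open chains.}
We next show that $W_n=\cQ_n$. This holds for $n=1,2$. Assume it for $n-1$, and let $z\in\cQ_n$ be orthogonal to $W_n$. Regard tensors as matrices whose rows are labelled by the first index. The first corner condition reads $\alpha z=z(\theta\alpha\theta\otimes1)$, and likewise for any $w\in W_n$. Hence $m=zw^T$ commutes with $\cK$, and so belongs to $W$. By (\ref{product}), $mw\in W_n$. Then
$$
0=\langle z,mw\rangle=\tr mm^T,
$$
so $zw^T=0$. By (\ref{slices}) the rows of $z$ are orthogonal to $W_{n-1}$. They lie in $\cQ_{n-1}=W_{n-1}$, so $z=0$.

\medskip\noindent\emph{Closed chains.}
The orthogonal elements of $\cK$ form a compact group which spans $\cK$. The Haar average over it,
$$
\pi=\int dU\;U\otimes\theta U\theta ,
$$
therefore projects $V\otimes V$ onto $W_2$. Let $\pi_r$ act on the indices $r,r+1$, counted cyclically. The $\pi_r$ commute because $\cK$ is admissible. We claim that there are finitely many $x_s,y_s\in V$ with
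\begin{equation}\label{junction}
\pi(a\otimes b)=\sum_s\pi(a\otimes x_s)\circ\pi(y_s\otimes b)\qquad\text{for all }a,b\in V .
\end{equation}
By invariance of the measure, the right side is $\pi(a\otimes\theta\kappa\theta b)$, where
$$
\kappa=\int dU\,\psi(U)\,U,\qquad\psi(U)=\sum_s(\theta x_s)^TUy_s .
$$
Every linear functional $\psi$ on $\cK$ has this form. The map $\psi\mapsto\kappa$ is injective, since $\psi(\kappa)=\int\psi^2$, and so it is onto $\cK$. Choosing $\kappa=1$ proves (\ref{junction}).

Let $t'\in\cQ_i$ and $t''\in\cQ_j$, with $i,j\ge1$ and $i+j=n$. The tensors
$$
w_{s's}=\pi_1\pi_{i+1}(y_{s'}\otimes t'\otimes x_s),\qquad
w'_{ss'}=\pi_1\pi_{j+1}(y_s\otimes t''\otimes x_{s'})
$$
lie in $\cQ_{i+2}=W_{i+2}$ and $\cQ_{j+2}=W_{j+2}$. Applying (\ref{junction}) at both junctions gives
$$
\sum_{s,s'}\tau(w_{s's},w'_{ss'})=\pi_i\pi_n(t'\otimes t'').
$$
If $f\in\cS'_n$, then by Lemma \ref{quiver} the tensor $\hat f$ lies in $\cQ_i\otimes\cQ_j$ and is fixed by $\pi_i\pi_n$. So (\ref{closeup}) gives $f\in\cS$. Together with (\ref{half}),
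\begin{equation}\label{equal}
\cS'_2\subset\cS_2,\qquad\cS_n=\cS'_n\quad(n\ge3).
\end{equation}

\medskip\noindent\emph{Degrees one and two.}
Since $|X'|^2\in\cS$, the sector is also graded by the degree in $X'$. Let $g$ belong to $\cS$ or to $\cS'$, be homogeneous of degree one or two, and have degree $\nu>0$ in $X'$. For $n\ge2$ put
$$
f_n=\frac1{2n}\sum_{\rm links}\Tr(Z^\dagger Z)^n .
$$
Its gradient has components $Z(Z^\dagger Z)^{n-1}$. The operator $\Omega(f_n,g)$ is homogeneous of degree at least three, and lies in $\cS$ by (\ref{equal}).

Suppose that $X$ and $Y$ have the same size and agree on $\cS_n$ for all $n\ge3$. Choose a polynomial $\chi$ with $\chi(0)=0$ which equals $1$ on every nonzero eigenvalue of every $Z^\dagger Z$, at both $X$ and $Y$. The combination $f$ of the $f_n$ with gradient $Z\chi(Z^\dagger Z)$ satisfies $\Omega(f,g)=\nu g$ at these two points. Hence $g(X)=g(Y)$. In particular $g$ is gauge invariant, independent of $X''$, and constant on level sets. So $g\in\cS'$, and $g\in\cS$ by (\ref{max}).

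The remaining elements of $\cS$ depend only on $X''$ and have degree at most two. Together with the linear traces set aside in Section 3, they form a quadratic sector by (\ref{quad}). This completes the proof of the Theorem. \qed

\medskip

The symmetry can be read off from the quartic operators. If a tensor $q$ of degree two is orthogonal to the slices of the tensor of $\Tr L^4$, then $\tr q(A)q(A)^T=0$. With (\ref{inW}) this shows that
\begin{equation}\label{quartic}
W_2\text{ is spanned by the matrices }(\hat f_{abcc'})_{ab},\qquad f\in\cS_4 .
\end{equation}
Shifts do not change leading parts, so $V$ and $\cK$ are determined by the original sector.

\section{Densities of eigenvalues and odd numbers of matrices}

By the first fundamental theorem for the classical groups \cite{We,Pr,LP}, the polynomial invariants of a quiver are spanned by complete index contractions. These are products of closed chains, that is, of single traces. The level sets of $\cS'$ are therefore the orbits of the compact group $\cG_N$. By the number of independent variables of a sector we mean the largest rank of the differentials of its elements at size $N$. For $\cS'$ it is the dimension of the space of orbits.

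\begin{corollary}\label{ten}
If a closed sector has $o(N^2)$ independent variables, every connected component of its quiver is a single link of one of the following ten types:
$$
\begin{array}{c|l}
\R&Z^T=Z;\quad Z^T=-Z;\quad\text{arbitrary }kN\times lN\\
\C&Z^\dagger=Z;\quad Z^T=Z;\quad Z^T=-Z;\quad\text{arbitrary }kN\times lN\\
\HH&Z^\dagger=Z;\quad Z^\dagger=-Z;\quad\text{arbitrary }kN\times lN .
\end{array}
$$
\end{corollary}

\begin{proof}
Take $N$ even, and consider configurations in which each link is supported in its first $N\times N$ block and is invertible there. A gauge transformation relating two of them preserves these blocks, and so acts through $\prod_iU(N,\F_i)$.

Let $b_i=\dim_\R\F_i$. Up to $O(N)$, the group $U(N,\F_i)$ has dimension $b_iN^2/2$, and so does a link from $i$ to itself. A link between distinct nodes has dimension $\max(b_i,b_j)N^2$. If $v_i\ge1$ links meet node $i$, the space of orbits thus has dimension at least
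$$
\frac{N^2}2\Big[\sum_i(v_i-1)b_i+\sum_{\rm links}|b_i-b_j|\Big]-O(N).
$$
The bracket must vanish. So each node meets one link, and the fields at the ends of each link agree. In the complex case, an antihermitean link becomes hermitean on multiplication by $i$, and the two kinds of link between distinct nodes are related by conjugating $U_j$. This leaves the list above.
\end{proof}

These are the ten classes of \cite{AZ}, whose Jacobians and densities are known \cite{Fo}. The variables are eigenvalues $x_i$ for the three self adjoint types, and singular values $r_i$ for the other seven. The Jacobians are
$$
\prod_{i>j}|x_i-x_j|^\beta\qquad\text{and}\qquad\prod_ir_i^\gamma\prod_{i>j}|r_i^2-r_j^2|^\beta,\qquad\beta\in\{1,2,4\}.
$$
The exponent $\gamma$ is bounded in $N$ except for rectangular links with $k>l$, where $\gamma=\beta(k-l)N+\beta-1$. Suppose that the sector contains the gaussian action. Then in the gaussian ensemble the large $N$ density of each link, extended evenly in the case of singular values, is a semicircle unless $k\ne l$. In that case it is the Marchenko-Pastur law \cite{MP},
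$$
\phi(r)\propto\frac1{|r|}\sqrt{(r_+^2-r^2)(r^2-r_-^2)},\qquad r_\pm\propto\sqrt m\pm1,\quad m=\frac kl .
$$
These are the two forms found in \cite{MR2}, with $m$ now rational. By Corollary \ref{ten}, the quiver of such a sector produces no others.

We now turn to $D$ hermitean matrices $H_a=X_a+iX_{D+a}$, and to closed sectors consisting of $U(N)$ singlets. Identify $\R^{2D}$ with $\C^D$, so that $\theta$ is complex conjugation. By Lemma \ref{quiver} applied to the algebra $\C$, and by (\ref{quartic}), $W$ commutes with $i$. So $V$ is the complexification of a subspace of $\R^D$, and $i\in\cK$. Since $\theta i\theta=-i$, admissibility makes $i$ central in $\cK$, and $i$ acts in the same way on both sides of the bimodule $V$.

All nodes are therefore complex, and only links with $\dagger$ in (\ref{link}) occur. The change of basis in Lemma \ref{quiver} is complex linear and commutes with $\theta$, so it is a real orthogonal transformation of the $H_a$. A single link uses $k^2$ or $2kl$ hermitean matrices. An odd number of matrices can thus form a single link only if it is a perfect square, and the gaussian density is then Wigner's.

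To ask whether some polynomial $R(H)$ could serve as a radial matrix, we allow a weaker form of closure. Say that the spectrum of $R$ \emph{closes} if one of the following holds:
\begin{itemize}
\item[(i)] the traces $\Tr R^n$, $n\ge0$, span a closed sector;
\item[(ii)] for every $N$, the Laplacian preserves the polynomials in the entries of $H$ that are functions of the spectrum of $R(H)$.
\end{itemize}
The functions in (ii) are arbitrary and may depend on $N$. Condition (ii) holds if the spectrum is autonomous under Brownian motion of the $H_a$ for every $N$, meaning that its law at time $t$ depends only on the initial spectrum. To see this, differentiate expectation values at $t=0$.

\begin{corollary}\label{odd}
Let $R$ be a nonconstant hermitean polynomial in $H_1,\dots,H_D$, with scalar coefficients, whose spectrum closes. After an orthogonal transformation and a shift of the $H_a$, there is a real polynomial $p$ such that either $R=p(H_1)$, or $R$ depends only on $H_1,\dots,H_{2m}$ and has the same eigenvalues as $p(\sum_{A=1}^mZ_A^\dagger Z_A)$.
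\end{corollary}

\begin{proof}
In both cases there is a closed sector $\cS$ containing all $\Tr R^n$ whose level sets are those of the spectrum. In case (ii) it is provided by Lemma \ref{crit}. By the Theorem, $\Tr R^4$ grows at most quadratically in $X''$ at fixed $X'$. The polynomial $R$ is therefore independent of $X''$, and the quiver is not empty.

The sector has at most $N$ independent variables. By Corollary \ref{ten} its quiver is a disjoint union of links, and a $kN\times lN$ link contributes $N\min(k,l)$ variables. So there is one link, with $\min(k,l)=1$. If it is hermitean, then $R=p(H_1)$.

Otherwise we may take the link to be $mN\times N$, with blocks $Z_A$ as in (\ref{radial}). At $N=1$, invariance gives $R=p(\sum_A|Z_A|^2)$. At any $N$, each orbit contains a point with $Z_1={\rm diag}(r_i)$ and the other $Z_A$ zero. There $R={\rm diag}(p(r_i^2))$, which proves the claim.
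\end{proof}

In particular, for odd $D\ge3$ any such $R$ is independent of at least one direction in $\R^D$. We finish with interacting systems.

\begin{corollary}\label{ym}
Let $D\ge3$, and let $S$ be a real, $SO(D)$ invariant single trace polynomial in $H_1,\dots,H_D$ of degree at least three. Every closed sector containing $S$ contains all single trace $U(N)$ singlets.
\end{corollary}

\begin{proof}
Intersections of closed sectors are closed. Indeed, closure requires precisely that $\Omega(f,g)$ and the single traces $f_i,\kappa$ in the proof of Lemma \ref{crit} lie in the sector. Let $\cS$ be the smallest closed sector containing $S$. It consists of $U(N)$ singlets and is preserved by $SO(D)$. By (\ref{quartic}), $SO(D)$ preserves $V$ and $\cK$.

Since $S$ has degree at least three, $V\neq0$, and irreducibility gives $V=\C^D$. The connected group $SO(D)$ fixes the central projections of $\cK$, so by Schur's lemma there is one node. The links are then $D/k^2$ hermitean matrices of size $kN$. Their traces span the linear operators of $\cS$, modulo $N$. This is a nonzero invariant subspace of $\R^D$ of dimension $D/k^2$. Hence $k=1$ and $\cG_N=U(N)$.
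\end{proof}

This applies to $\Tr(\sum_aH_a^2)^2$ and to the Yang-Mills action $-\sum_{a,b}\Tr[H_a,H_b]^2$, with or without a mass term. To place either model in a proper closed subsector, one must change the action, as is done for the radial model in \cite{MMR}.

\section{Summary and discussion}

We have classified the real single trace sectors that close under joining and splitting for all $N$. Each is the sum of a quadratic sector and the singlet sector of a quiver, whose gauge group is determined by the quartic operators. The relation between closure and enhanced symmetry observed in \cite{MR2} is therefore general beyond degree two.

For sectors with $o(N^2)$ variables that contain the gaussian action, the links and their gaussian densities are:
$$
\begin{array}{cc}
\text{square link}&\qquad\text{rectangular link, }m=k/l>1\\[3pt]
\phi(r)\propto\sqrt{r_+^2-r^2}&\qquad\phi(r)\propto\dfrac1{|r|}\sqrt{(r_+^2-r^2)(r^2-r_-^2)}\ .
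\end{array}
$$
Among polynomials with scalar coefficients that depend on more than one hermitean matrix, only those isospectral to a polynomial in the radial matrix (\ref{radial}), up to rotations and shifts, can have a spectrum that closes.

Several notions of closure fall outside the Theorem. It does not treat sectors that close at one fixed $N$, or holomorphic sectors, which are not real. Nor does it treat sectors that need multi-trace generators, such as the singlets of a global symmetry. It also leaves open the solution of particular models by other means. It would be of interest to classify the sectors closed under joining alone, which are relevant when the other traces vanish in the large $N$ background, and to extend the argument to fermionic matrices.

\end{document}
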